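\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bin}{B_{\rm in}}
\newcommand{\Bout}{B_{\rm out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\begin{document}

\title{A Continuously Varying Relaxation Exponent for the\\ Exclusive Queueing Process with Fast Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arita and Yanagisawa found the stationary state of the exclusive queueing process with parallel update. Its time-dependent state has been solved only for hopping probability $p=1$. We treat $0<p<1$ in the interior of the convergent phase, excluding one curve $\beta=\beta_d$ of service probabilities. We prove that the tail of the emptying time, and the distance of an initially empty queue from stationarity, equal $t^{-\kappa}\Lambda^t$ up to constant factors, with explicit $\Lambda$ and $\kappa$. For $\beta<\beta_d$ the exponent has the classical value $3/2$. For $\beta>\beta_d$ it is the exponent of a diffusion in a wedge. It then takes every value in $(4,\infty)$ as the entry probability varies, and it is transcendental at rational parameters. Consequently, for every $0<p<1$ and almost all entry and service probabilities, the generating functions in time of the emptiness probability, the average length and the average number of particles are not D-finite. For $p=1$ they are algebraic.
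\end{abstract}

\section{Introduction}

Classical queues relax like a random walk on a half-line. In the discrete-time M/M/1 queue with entry probability $\alpha$ and service probability $\beta>\alpha$, a busy period lasts longer than $t$ with a probability of order
\[
t^{-3/2}\Big(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\Big)^{2t}.
\]
The exponential rate depends on the parameters. The power $3/2$ does not, since it comes from a square-root singularity of an algebraic generating function.

In the exclusive queueing process \cite{A,YTJN}, customers occupy lattice sites and approach the server with hopping probability $p$, as in the totally asymmetric simple exclusion process (TASEP). Arita and Yanagisawa \cite{AY} obtained the stationary state $P(\tau)$ for the parallel update. It exists for $\alpha<\alpha_c$ and not for $\alpha>\alpha_c$, where
\[
\alpha_c=\begin{cases}\beta(p-\beta)/(p-\beta^2)&\beta\le\beta_c,\\ \beta_c/2&\beta>\beta_c,\end{cases}
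\qquad \beta_c=1-\sqrt{1-p}.
\]
They expressed the emptiness probability $P(\emptyset)$, the average length $\langle L\rangle$ and the average number of particles $\langle N\rangle$ by square roots of the parameters. They closed by asking for a domain wall description of the dynamics.

Arita and Schadschneider studied the dynamics by domain wall arguments and simulations \cite{AS1,AS3}. For $p=1$ they found the exact time-dependent state, whose generating functions are again algebraic \cite{AS1,AS2}. Both of these papers pose the extension to $p<1$ as an open problem.

We determine the long-time behavior for $p<1$ up to constant factors, and deduce that no solution of the same algebraic kind exists. Let $0<\alpha,\beta,p<1$ and $\alpha<\alpha_c$. Define $\beta_d$ as the root in $(0,p)$ of
\begin{equation}\label{Gamma}
\Gamma(\beta_d)=\frac{\alpha}{1-\alpha},\qquad \Gamma(b)=\frac{(p-b)^3(1-b)}{p\,b\,(1-p)^2}.
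\end{equation}
The function $\Gamma$ decreases on $(0,p)$, with $\Gamma(\beta_c)=\beta_c/(2-\beta_c)$ and $\Gamma(p)=0$. Hence the root is unique and $\beta_c<\beta_d<p$. With $b=\min(\beta,\beta_d)$, put
\begin{gather}
\Lambda=(1-\alpha)(1-b)-\frac{\alpha b(1-p)}{p-b}+2\sqrt{\frac{\alpha(1-\alpha)p\,b(1-b)}{p-b}},\label{Lambda}\\
\kappa=\begin{cases}3/2&\beta<\beta_d,\\ 1+\pi/\theta&\beta>\beta_d,\end{cases}
\qquad \theta=\arccos\frac{p-\beta_d^2}{2\beta_d(1-\beta_d)}.\label{kappa}
\end{gather}
Let $T$ be the first time at which the system is empty. The quantities $P(\tau;t)$, $\langle L_t\rangle$ and $\langle N_t\rangle$ refer to the process started from the empty state $\emptyset$. We write $f\asymp g$ if $f/g$ stays between two positive constants.

\begin{theorem}\label{main}
Let $0<\alpha,\beta,p<1$, $\alpha<\alpha_c$ and $\beta\ne\beta_d$. For every fixed initial state $\tau\neq\emptyset$,
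\[
\Prob_\tau[T>t]\asymp t^{-\kappa}\Lambda^t\qquad(t\ge1).
\]
Each of the following four quantities is also $\asymp t^{-\kappa}\Lambda^t$:
\[
P(\emptyset;t)-P(\emptyset),\quad \sum_\tau|P(\tau;t)-P(\tau)|,\quad \langle L\rangle-\langle L_t\rangle,\quad \langle N\rangle-\langle N_t\rangle .
\]
\end{theorem}

The case $\beta>\beta_d$ contains all $\beta\ge p$. There $\kappa$ increases continuously from $4$ to $\infty$ as $\alpha$ goes from $0$ to $\alpha_c$. For example, $p=2/3$ and $\alpha=1/17$ give $\beta_d=1/2$. For $\beta>1/2$ we then have $\Lambda=15/17$ and $\kappa=1+\pi/\arccos(5/6)=6.36\ldots$

A power series is \emph{D-finite} if it solves a nontrivial linear differential equation with polynomial coefficients. All algebraic and hypergeometric series are D-finite.

\begin{theorem}\label{dfinite}
Consider the three series $\sum_tP(\emptyset;t)z^t$, $\sum_t\langle L_t\rangle z^t$ and $\sum_t\langle N_t\rangle z^t$.

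(a) If $\alpha,\beta,p\in(0,1)$ are rational, $\alpha<\alpha_c$ and $\beta>\beta_d$, then $\kappa$ is transcendental and none of the series is D-finite.

(b) For every $p\in(0,1)$, none of the series is D-finite when $(\alpha,\beta)\in(0,1)^2$ lies outside a countable union of algebraic curves.
\end{theorem}

The following picture motivates the proof, which does not rely on it. A long busy period needs an obstruction. If the server is slow, the server is the obstruction, and only the size of the queue fluctuates. If the server is fast, the obstruction is a domain wall in the bulk, with a jam behind it and free flow ahead. The number of customers behind the wall and its distance from the server must both stay positive. They perform a correlated random walk in a quadrant, which is a wedge of angle $\theta$ in isotropic coordinates.

Such walls are known from the large deviations of the TASEP current \cite{BD}; see \cite{BCT} for the related conditioning in last passage percolation. A transition in the relaxation away from the static phase boundaries occurs in the open TASEP \cite{dGE}. For walks with independent steps, the exponent $1+\pi/\theta$ is due to Denisov and Wachtel \cite{DW}. Bostan, Raschel and Salvy \cite{BRS} used it to exclude D-finiteness, and we follow their idea in Theorem \ref{dfinite}.

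The wall is not a Markov process, so these results on random walks do not apply. We instead find a two-parameter family of functions that are eigenfunctions of the dynamics up to boundary terms. It is modeled on an exponential identity for last passage percolation \cite{R,EJS}. Differentiation in the two parameters turns supersolutions of the heat equation into supersolutions for the queue. For ordinary random walks in cones, barrier arguments of this type go back at least to \cite{V}.

Section \ref{model} recalls the model. Section \ref{identity} derives the exact identity, and Sect.~\ref{phase} chooses its parameters. The emptying time is estimated in Sects.~\ref{fast} and \ref{slow}. Section \ref{averages} completes the proofs of the theorems, and Sect.~\ref{conc} gives concluding remarks. Two technical lemmas are proved in the Appendices.

\section{Model}\label{model}

A nonempty state is a list $\tau=(x_1,\dots,x_N)$ of occupied sites $1\le x_1<\dots<x_N=L$. Particle $i\ge2$ is \emph{blocked} if $x_{i-1}=x_i-1$. One time step of the model of \cite{AY} has two stages.

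\begin{enumerate}
\item With probability $\alpha$, a particle is appended at $x_N+1$.
\item Simultaneously and independently, each unblocked particle at a site $x\ge2$ hops to $x-1$ with probability $p$, and a particle at site 1 exits with probability $\beta$.
\end{enumerate}

From $\emptyset$, the process goes to the state $(1)$ with probability $\alpha$ and otherwise stays empty. Any nonempty state can be reached from any other without visiting $\emptyset$. To see this, drain the queue to $(1)$, build a full block of the required length, and feed in the holes one at a time.

Write $\tau\le\tau'$ if $N\le N'$ and $x_{N-j}\le x'_{N'-j}$ for $0\le j<N$. Give two copies of the process the same arrivals, and let their $j$th particles from the back use the same uniform random variable. This coupling preserves the order. Indeed, a violation could only arise when two coupled particles share a site. In that case the particle of $\tau$ is unblocked whenever that of $\tau'$ is, so it moves whenever its partner does. The least state is $\emptyset$.

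For $\tau\ne\emptyset$, let $\cP f(\tau)$ be the expectation of $f$ after one step, with the convention $f(\emptyset)=0$. Thus $\cP^t1(\tau)=\Prob_\tau[T>t]$. Our main task is to prove
\begin{equation}\label{goal}
c\,t^{-\kappa}\Lambda^t\le\cP^t1(\tau)\le\cP^tL(\tau)\le C\,t^{-\kappa}\Lambda^t
\end{equation}
for each fixed $\tau\ne\emptyset$. Since nonempty states communicate, the lower bound is needed only for one state and large $t$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\section{An exact identity}\label{identity}

For $0<u<1$, put $\bar u=1-p+pu$. With $\omega_1=1-p$ and $\omega_g=1$ for $g\ge2$, define
\[
k(u)=\sum_{g\ge1}\omega_gu^g=\frac{u\bar u}{1-u},\qquad \pi_u(g)=\frac{\omega_gu^g}{k(u)}.
\]
The $\pi_u$ are the stationary gap distributions of the parallel-update TASEP \cite{Ev}. Under $\E_u$, the variables $G,G_1,G_2,\dots$ are independent with law $\pi_u$. For $0<s<r<1$, set
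\[
w=\frac rs,\quad v=\frac{k(r)}{k(s)}=\E_sw^G,\quad p_r=\frac{pr}{\bar r},\quad \Psi=(1-\alpha+\alpha v)\frac{\bar s}{\bar r},
\]
and
\begin{equation}\label{H}
H(\tau)=\E_sw^{Y},\qquad Y=\max_{1\le i\le N}(x_i+G_{i+1}+\dots+G_N).
\end{equation}
This definition makes sense for arbitrary integers $x_1<\dots<x_N$.

We compare $\cP$ with the \emph{free step} $\cP_0$. It has the same arrivals, but it acts on $\mathbb Z$ with hopping probability $p$ everywhere and has no exit. If particle $N$ is blocked, put $e(\tau)=0$. Otherwise put
\[
e(\tau)=\Prob_s\big[x_i'+G_{i+1}+\dots+G_N<x_N\ \text{for all }i<N\big],
\]
where the $x_i'$ are the positions after a free step. Note that $e(\tau)$ does not depend on $r$.

If $x_1=1$, let $x'$ be the list of the other particles after one step, including a possible arrival. We put $D(\tau)=\E[H(1,x')-H(x')]$ in this case, and $D(\tau)=0$ if $x_1>1$. By \eqref{H}, $0\le D\le wv^N$.

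\begin{lemma}\label{exact}
For $\tau\neq\emptyset$,
\begin{equation}\label{eigen}
\cP_0H=\Psi H-\Bin,\qquad \cP H=\Psi H-\Bin-\Bout,
\end{equation}
where
\begin{align*}
\Bin&=(1-\alpha)R(\tau),\qquad R(\tau)=\frac{p(1-p)(1-r)}{\bar r}\Big(1-\frac1w\Big)w^Le(\tau),\\
\Bout&=\big(\beta-p(1-s)\big)D(\tau)+(1-\alpha)p(1-r)\one\{\tau=(1)\}.
\end{align*}
\end{lemma}

\begin{proof}
First consider $N$ particles on $\mathbb Z$ without arrivals, and give the last one the hopping probability $p_r$. Call this step $x\to x'$. Let $z\to z'$ be the step with the same hopping probabilities in the opposite direction. The two steps are dual in the sense of Siegmund \cite{S}:
\begin{equation}\label{dual}
\Prob[x_i'\le z_i\ \forall i]=\Prob[x_i\le z_i'\ \forall i].
\end{equation}
Indeed, both sides vanish unless $x_i\le z_i+1$ for all $i$. In that case both events say that every particle in $I=\{i:x_i=z_i+1\}$ hops. On either side, some particle in $I$ is blocked exactly when $I$ contains two particles on adjacent sites. If there is no such pair, both sides equal the product of the hopping probabilities over $I$.

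Next let $g_i=z_{i+1}-z_i$, and consider the measure
\[
\mu(z)=w^{z_N}\prod_{i<N}\pi_s(g_i)\ \propto\ w^{z_1}\prod_{i<N}\omega_{g_i}r^{g_i}.
\]
We claim that the dual step multiplies $\mu$ by $\bar s/\bar r$. Fix $z'$ and write $z=z'-\epsilon$ with $\epsilon\in\{0,1\}^N$. The transition is possible if and only if $\epsilon_{i+1}=0$ whenever $g_i'=1$. For $i<N$, the product of $\omega_{g_i}$ and the probability of $\epsilon_i$ is $p^{\epsilon_i}(1-p)^{1-\epsilon_i}$, whether or not the particle is blocked. Since $p_r/r=p/\bar r$ and $1-p_r=(1-p)/\bar r$, the contribution of $z$ is
\[
\frac{s^{\epsilon_1}}{\bar r}\,w^{z_1'}\prod_{i<N}r^{g_i'}\prod_{i\le N}p^{\epsilon_i}(1-p)^{1-\epsilon_i}.
\]
The sum over $\epsilon_1$ gives $\bar s$, and the sum over $\epsilon_{i+1}$ gives $\omega_{g_i'}$. This proves the claim.

Summing $w^{z_N}$ over $z_N<Y$ shows that
\begin{equation}\label{Hmu}
H(x)=(w-1)\,\mu\{z:z_i<x_i\text{ for some }i\}.
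\end{equation}
By \eqref{dual} and the claim, $\E H(x')=(\bar s/\bar r)H(x)$.

Now restore the hopping probability $p$ of the last particle. This raises it by $p-p_r=p(1-p)(1-r)/\bar r$, and a hop of that particle lowers $H$ by $(1-1/w)w^Le(\tau)$ on average. Hence a free step without arrival satisfies
\begin{equation}\label{noarr}
\E H(x')=(\bar s/\bar r)H(x)-R(x).
\end{equation}
Appending a particle replaces $Y$ by $Y+G_{N+1}$, so it multiplies $H$ by $v$. It also makes $R$ vanish, because the new particle is blocked. The first identity in \eqref{eigen} follows.

The steps $\cP$ and $\cP_0$ differ only if $x_1=1$. For $n\ge2$ we have $\Prob_s[G\ge n+1]=s\,\Prob_s[G\ge n]$. Conditioning on $z_2\ge2$ in \eqref{Hmu} therefore gives
\[
H(0,x')-H(x')=s\,[H(1,x')-H(x')]\qquad(x'\ne\emptyset).
\]
So hopping to site 0 with probability $p$ has the same mean effect on $H$ as exiting with probability $p(1-s)$. If $x'=\emptyset$, the two steps differ by $\beta w-p(w-1)=(\beta-p(1-s))w+p(1-r)$. These two cases give $\Bout$.
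\end{proof}

\section{Phase diagram}\label{phase}

Both boundary terms in \eqref{eigen} are nonnegative when $s\ge1-\beta/p$. We choose $(r,s)$ to make $\Psi$ small under this constraint. Put $\hat\alpha=\alpha/(1-\alpha)$ and
\[
j(u)=\frac{pu(1-u)}{\bar u}=\frac1p\Big(2-p-\bar u-\frac{1-p}{\bar u}\Big),\qquad A_u=\E_uG=\frac{1+j(u)}{1-u}.
\]
Differentiation gives
\begin{equation}\label{grad}
\frac{\partial\ln\Psi}{\partial\ln r}=\frac{\hat\alpha v-j(r)}{(1+\hat\alpha v)(1-r)},\qquad
\frac{\partial\ln\Psi}{\partial\ln s}=\frac{j(s)-\hat\alpha v}{(1+\hat\alpha v)(1-s)}.
\end{equation}
We use $\xi=(\ln v,\ln w)$ as local coordinates. This is possible because $A_r>A_s$ and
\begin{equation}\label{coord}
d\xi_1=A_r\,d\ln r-A_s\,d\ln s,\qquad d\xi_2=d\ln r-d\ln s.
\end{equation}

For fixed $s=1-b/p$, we have $k(s)=(p-b)(1-b)/b$ and
\[
\Psi=(1-b)\Big[\frac{1-\alpha}{\bar r}+\frac{\alpha p}{k(s)(1-\bar r)}-\frac{\alpha}{k(s)}\Big].
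\]
Thus $\partial_r^2\Psi>0$. Also, $\Psi=1$ at $r=s$ and $\Psi\to\infty$ as $r\to1$. If $\hat\alpha<j(s)$, then \eqref{grad} shows that the minimum in $r$ is attained in $(s,1)$. Its value is \eqref{Lambda}, which is therefore less than 1.

The function $j$ is strictly concave, with its maximum at $1-\beta_c/p$. For $\beta_c<b<p$, the equation $j(r)=j(s)$ has one solution $r=s^*>s$, given by $\bar r\bar s=1-p$. At this point, substitution gives
\begin{equation}\label{conj}
1-r=\frac{p-b}{p(1-b)},\qquad 1+j=2-r-s,\qquad \frac jv=\Gamma(b).
\end{equation}

\paragraph{Fast service, $\beta>\beta_d$.}
Take $s=1-\beta_d/p$ and $r=s^*$. By \eqref{Gamma}, \eqref{grad} and \eqref{conj}, $\nabla\Psi=0$ and $\Psi=\Lambda$. We also have $\beta>p(1-s)$.

Let $\Sigma$ be the Hessian of $\ln\Psi$ in the coordinates $\xi$. At our point,
\[
rj'(r)=-\frac{(r-s)j}{1-r},\qquad sj'(s)=\frac{(r-s)j}{1-s},\qquad \frac{r-s}{1+j}=\frac{A_r-A_s}{A_r+A_s}.
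\]
Differentiating \eqref{grad}, we find that the Hessian form is
\[
\frac{j}{(1+j)^2}\Big[d\xi_1^2+\frac{A_r-A_s}{A_r+A_s}\big(A_r^2(d\ln r)^2+A_s^2(d\ln s)^2\big)\Big].
\]
By \eqref{coord}, this is a positive multiple of
\[
A_r^2\,d\xi_1^2-A_rA_s(A_r+A_s)\,d\xi_1d\xi_2+A_r^2A_s^2\,d\xi_2^2 .
\]
So $\Sigma$ is positive definite, and
\begin{equation}\label{corr}
-\frac{\Sigma_{12}}{\sqrt{\Sigma_{11}\Sigma_{22}}}=\frac12\Big(1+\frac{1-r}{1-s}\Big)=\cos\theta\in\Big(\frac12,1\Big).
\end{equation}

\paragraph{Slow service, $\beta<\beta_d$.}
Take $s=1-\beta/p$. If $\beta\le\beta_c$, then $j(s)=\alpha_c/(1-\alpha_c)>\hat\alpha$. If $\beta>\beta_c$, then $j(s)>\Gamma(\beta)>\hat\alpha$ by \eqref{conj}. In both cases we let $r\in(s,1)$ minimize $\Psi$, so that $\Psi=\Lambda$ and $\hat\alpha v=j(r)$.

We claim that $j(r)<j(s)$. For $\beta\le\beta_c$, this holds because $j$ decreases on $[s,1)$. For $\beta>\beta_c$, the inequality $\hat\alpha<\Gamma(\beta)$ gives $\partial_r\Psi<0$ at $s^*$. Hence $r>s^*$, which proves the claim. Now \eqref{grad} and \eqref{coord} give
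\begin{equation}\label{drift}
\partial_{\xi_1}\Psi>0>\partial_{\xi_2}\Psi.
\end{equation}

\paragraph{Barriers.}
In both cases we need the following supersolutions of the heat equation. They are constructed in Appendix \ref{appb}.

\begin{lemma}\label{barrier}
Let $Q=[0,\infty)^d$ and $\cL=\frac12\sum_{k,l}\Sigma_{kl}\partial_k\partial_l$. Suppose that either $d=1$, $\Sigma>0$ and $\kappa=3/2$, or $d=2$, $\Sigma$ is as in \eqref{corr} and $\kappa=1+\pi/\theta$. Put $\nu=\kappa-d/2$. For every $\eps>0$ there are smooth functions $\ph^+$, $\ph^-$ and $\psi>0$, and a function $\zeta>0$, of $(t,y)\in[0,\infty)\times Q$ with the following properties.
\begin{enumerate}
\item[(i)] $(\partial_t-\cL)\ph^\pm\ge\zeta$, and $|\partial_t^m\nabla^n\ph^\pm|\le\eps\zeta$ for $3\le2m+n\le4$.
\item[(ii)] $|\partial_t^m\nabla^n\ph^\pm|+|\partial_t^m\nabla^n\psi|\le\eps\psi$ for $1\le2m+n\le4$. The functions $\ln\psi$ and $\ln\zeta$ are $\eps$-Lipschitz.
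\item[(iii)] $\ph^+\ge\psi/2$ everywhere. The bound $\ph^-\ge\psi/2$ holds for $y\in\partial Q$, and also for $t=0$ and large $|y|$. Moreover, $\psi(0,y)\ge c_\eps(1+|y|)^{-C}$.
\item[(iv)] $|\ph^\pm|+\psi\le C_\eps(1+t)^{-\kappa}(1+|y|)^\nu$, and
\[
\lim_{t\to\infty}t^\kappa\ph^-(t,y)=-q_0(y)+o(|y|^\nu)\qquad(|y|\to\infty).
\]
Here $q_0$ is independent of $\eps$, continuous, homogeneous of degree $\nu$, and positive in the interior of $Q$.
\item[(v)] If $d=1$, then $\psi/2-\ph^-\le C(1+t)^{-3/2}y\,\one\{y>1/\eps\}$, with $C$ independent of $\eps$.
\end{enumerate}
\end{lemma}

We write $\ph_t=\ph(t,\cdot)$, and similarly $\psi_t$ and $\zeta_t$.

\section{Case $\beta>\beta_d$}\label{fast}

We regard every particle as a possible position of the wall. Give particle $i$ the coordinates and the weight
\[
y_i=(N-i,x_i)\in Q,\qquad W_i=e^{\xi\cdot y_i}=v^{N-i}w^{x_i},
\]
and put $\|f\|=\sum_iW_if(y_i)$ for positive $f$. Decompose $H=\sum_iH_i$ by requiring
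\begin{equation}\label{Hi}
H_1+\dots+H_n=v^{N-n}H(x_1,\dots,x_n)\qquad(1\le n\le N).
\end{equation}

For a function $a(\xi)$ and a polynomial $q(y)$, write $[a,q]=q(\nabla_\xi)a$. Let $J_y\ph$ be the Taylor polynomial of degree two of $\ph$ at $y$. We lift a smooth function $\ph$ on $Q$ to the function of the state
\[
\Phi\ph(\tau)=\sum_{i=1}^N[H_i,J_{y_i}\ph].
\]

Given $\delta>0$, call $f>0$ \emph{slow} if $\ln f$ is $\delta$-Lipschitz. Put $\chi(n,x)=e^{-\delta n}+e^{-\delta x}$, a function concentrated near $\partial Q$. The next lemma is proved in Appendix \ref{appa}.

\begin{lemma}\label{local}
Fix any $0<s<r<1$ and a sufficiently small $\delta>0$. Let $f,f_1,f_3$ be slow, and suppose $|\nabla\ph|+|\nabla^2\ph|\le f_1$ and $|\nabla^3\ph|\le f_3$. The following estimates hold with constants independent of $\tau\neq\emptyset$ and of these functions.
\begin{enumerate}
\item[(a)] $0\le H_i\le W_i$ and $\sum_iH_if(y_i)\ge c\|f\|$. If particle $i$ is blocked, then $H_i\equiv0$.
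\item[(b)] For a fixed smooth function $a(\xi)$,
\[
\sum_i[aH_i,J_{y_i}\ph]=a\sum_iH_i\ph(y_i)+O(\|f_1\|).
\]
\item[(c)] One step acts on $\Phi\ph$ by
\[
\cP\Phi\ph=\sum_i[\Psi H_i,J_{y_i}\ph]-\Bin\ph(y_N)-\Bout\ph(y_1)+O(\|f_3\|+\|\chi f_1\|).
\]
\item[(d)] If $\beta>p(1-s)$, then for every $\eta>0$,
\begin{multline*}
W_Nf(y_N)\one\{N\text{ unblocked}\}+W_1f(y_1)\one\{x_1=1\}\\
\le C_\eta\big(\Bin f(y_N)+\Bout f(y_1)\big)+\eta\|\chi f\|.
\end{multline*}
\end{enumerate}
\end{lemma}

We work at the critical point $\xi$ of Sect.~\ref{phase}. We also use the points $\xi^{(1)}=\xi-(\delta,0)$ and $\xi^{(2)}=\xi-(0,\delta)$, and mark the objects defined there by superscripts. For small $\delta$ we have $\Psi^{(l)}>\Lambda$, because $\Sigma$ is positive definite. By definition, $\|f\|^{(1)}+\|f\|^{(2)}=\|\chi f\|$.

Take the functions of Lemma \ref{barrier} with $d=2$. For small $\eps$, the functions $\psi_t$ and $\zeta_t$ are slow enough for Lemma \ref{local} to apply at all three points. Until $\eps$ is fixed, the constants below are independent of it. Put
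\[
\mathcal B_t=\Bin\psi_t(y_N)+\Bout\psi_t(y_1)\ge0 .
\]

\paragraph{The bulk.}
Let $\ph=\ph^\pm$. Since $\nabla\Psi=0$, the Leibniz rule gives
\[
[\Psi H_i,J_{y_i}\ph_t]=\Lambda[H_i,J_{y_i}\ph_t]+\Lambda H_i\,\cL\ph_t(y_i).
\]
Applying (b) to $\ph_{t+1}-\ph_t$ and using (i), we get
\[
\Phi\ph_{t+1}-\Phi\ph_t=\sum_iH_i\,\partial_t\ph_t(y_i)+O(\eps\|\zeta_t\|).
\]
We combine these two formulas with (a), (c) and (i)--(iii), noting that $y_N\in\partial Q$. When $\Bout\neq0$, the point $y_1$ is at distance 1 from $\partial Q$, so $\ph_t(y_1)\ge\psi_t(y_1)/4$ by (ii) and (iii). The result is
\begin{equation}\label{bulk}
\cP\Phi\ph_t-\Lambda\Phi\ph_{t+1}\le-(c-C\eps)\|\zeta_t\|-\tfrac14\mathcal B_t+C\eps\|\chi\psi_t\|.
\end{equation}

\paragraph{The boundary layer.}
To remove the last term in \eqref{bulk}, we use $\Theta_t=\Phi^{(1)}\psi_t+\Phi^{(2)}\psi_t$. Lemma \ref{exact} gives
\[
|\Bin^{(l)}|\le CW_N\one\{N\text{ unblocked}\},\qquad |\Bout^{(l)}|\le CW_1\one\{x_1=1\}.
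\]
Apply (a)--(c) at $\xi^{(l)}$, using (ii) and $\Psi^{(l)}>\Lambda$. This yields
\begin{multline*}
\cP\Theta_t-\Lambda\Theta_{t+1}\ge(c-C\eps)\|\chi\psi_t\|\\
-C\big(W_N\psi_t(y_N)\one\{N\text{ unblocked}\}+W_1\psi_t(y_1)\one\{x_1=1\}\big).
\end{multline*}
By (d) at $\xi$, with a small fixed $\eta$, there are constants $c_1,C_1>0$ such that for all small $\eps$,
\begin{equation}\label{layer}
\cP\Theta_t-\Lambda\Theta_{t+1}\ge c_1\|\chi\psi_t\|-C_1\mathcal B_t .
\end{equation}

\paragraph{The two bounds.}
Define $V_t^\pm=\Phi\ph_t^\pm-\eps_1\Theta_t$. By (a) and (b), $|\Theta_t|\le C\|\psi_t\|$. Choose $0<\eps_1\le1/(4C_1)$ so small that $\eps_1|\Theta_t|\le\frac18\sum_iH_i\psi_t(y_i)$. Then fix $\eps$ small compared with $\eps_1$. From \eqref{bulk} and \eqref{layer} we obtain $\cP V_t^\pm\le\Lambda V_{t+1}^\pm$, and hence
\begin{equation}\label{iter}
\cP^tV_0^\pm\le\Lambda^tV_t^\pm .
\end{equation}

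By (a), (b) and (iii),
\[
V_0^+\ge c\|\psi_0\|\ge c\,w^L(1+L)^{-C}\ge cL .
\]
For fixed $\tau$, (ii) and (iv) give $V_t^+(\tau)=O(t^{-\kappa})$. So \eqref{iter} proves the upper bound in \eqref{goal}.

The inequality $\ph_0^-\ge\psi_0/2$ fails only on a bounded set. That set contains a bounded number of the points $y_i$, and their weights are bounded. The same estimate therefore gives $V_0^-\ge-C$, and \eqref{iter} yields
\[
C\,\cP^t1\ge-\Lambda^tV_t^- .
\]
Take the state $\tau=(n+1,\dots,2n)$. Only its first particle is unblocked, so $\Phi\ph=W_1\ph(y_1)$ with $y_1=(n-1,n+1)$. For the same reason $\Theta_t\ge0$. If $n$ is large and fixed, (iv) gives $V_t^-(\tau)\le-ct^{-\kappa}$ for all large $t$. This proves the lower bound in \eqref{goal}.

\section{Case $\beta<\beta_d$}\label{slow}

Take $(r,s)$ as in Sect.~\ref{phase}, so that $\beta=p(1-s)$. Then $B=\Bin+\Bout$ satisfies $0\le B\le Cw^L$. Let $I$ and $I'$ be nonnegative integer variables, independent of $Y$, with
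\[
\E z^I=\frac{1-p+prz}{\bar r},\qquad \E z^{I'}=\frac{1-\alpha+\alpha k(rz)/k(s)}{1-\alpha+\alpha v}.
\]
The ratio $\E z^{I'}/\E z^I$ equals $\Psi(rz,s)/\Lambda$, which has a nondegenerate minimum at $z=1$. Therefore $\E I'=\E I$ and $\Sigma:=\E I'^2-\E I^2>0$.

Write \eqref{eigen} with $rz$ in place of $r$, and multiply it by $\E z^I$. Since $e(\tau)$ does not depend on $r$, this is an identity between power series converging for $|z|<1/r$. Its boundary term involves only the powers $z^{L-1}$, $z^L$ and $z^{L+1}$, with coefficients that are $O(B)$ and sum to $B$. We may replace $z^n$ by $\ph(n)$ for any smooth $\ph$ of polynomial growth. This gives
\begin{equation}\label{oned}
\cP\,\E_s[w^Y\ph(Y+I)]=\Lambda\,\E_s[w^Y\ph(Y+I')]-B\Big(\ph(L)+O\big(\sup_{|y-L|\le1}|\ph'(y)|\big)\Big).
\end{equation}

Use Lemma \ref{barrier} with $d=1$, and set $V_t^\pm=\E_s[w^Y\ph_t^\pm(Y+I)]$. The variable $I'$ has an exponential tail. For small $\eps$, Taylor's formula with (i) and (ii) therefore gives
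\[
\E\ph_t^\pm(n+I')-\E\ph_{t+1}^\pm(n+I)=(\cL-\partial_t)\ph_t^\pm(n)+O(\eps\zeta_t(n))\le0 .
\]
From \eqref{oned}, (ii), (iii) and (v) we obtain
\begin{equation}\label{onedsuper}
\cP V_t^+\le\Lambda V_{t+1}^+,\qquad \cP V_t^-\le\Lambda V_{t+1}^-+C(1+t)^{-3/2}Lw^L\one\{L>1/\eps\},
\end{equation}
with $C$ independent of $\eps$.

\paragraph{Upper bound.}
Let $H''$ be the function \eqref{H} for the parameters $(r'',s)$, where $s<r''<r$. Use the first inequality in \eqref{onedsuper} with one fixed $\eps$. By (iii) we have $V_0^+\ge cH''$, so (iv) gives
\begin{equation}\label{upper1}
\cP^tH''(\tau)\le C(1+t)^{-3/2}\Lambda^tM(\tau),\qquad M(\tau)=\E_s[Yw^Y],
\end{equation}
uniformly in $\tau$. Since $H''\ge(r''/s)^L\ge cL$, the upper bound in \eqref{goal} follows.

\paragraph{Lower bound.}
By \eqref{drift}, there are parameters $(r',s')$ with $w'>w$, $v'<v$ and $\Psi'<\Lambda$. Let $H'$ be the corresponding function \eqref{H}. Choose $r''<r$ with $k(r'')/k(s)\ge v'$. Lemma \ref{exact} then gives
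\[
\cP H'\le\Psi'H'+Cv'^N\le\Psi'H'+CH''.
\]
Take $\tau=(1,\dots,N)$. For this state $Y=1+G_2+\dots+G_N\ge N$, and $H'(\tau)=w'v'^{N-1}\le CM(\tau)$. Iterating the last display and using \eqref{upper1}, we get
\[
\cP^nH'(\tau)\le C(1+n)^{-3/2}\Lambda^nM(\tau)
\]
uniformly in $N$.

Since $H'\ge w'^L$, we have $Lw^L\one\{L>1/\eps\}\le\eta(\eps)H'$, where $\eta(\eps)\to0$ as $\eps\to0$. We iterate the second inequality in \eqref{onedsuper}, using $\sum_{n<t}(t-n)^{-3/2}(1+n)^{-3/2}\le Ct^{-3/2}$. This gives
\[
\Lambda^{-t}\cP^tV_0^-(\tau)\le V_t^-(\tau)+C\eta(\eps)\,t^{-3/2}M(\tau).
\]
By (iv) and dominated convergence, $\lim_t t^{3/2}V_t^-(\tau)\le-\frac12q_0(1)M(\tau)$ once $N$ is large, depending on $\eps$. First choose $\eps$ with $C\eta(\eps)<q_0(1)/4$, and then choose $N$. Since $V_0^-$ is bounded below by (iii), the lower bound in \eqref{goal} follows.

\section{Average values and generating functions}\label{averages}

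\begin{proof}[Proof of Theorem \ref{main}]
The first assertion is contained in \eqref{goal}. For the others, couple the process started from $\emptyset$ with a stationary copy as in Sect.~\ref{model}, following the usual argument for ordered chains \cite{LT}. The two copies agree from the first time at which the stationary one is empty. So each of the four quantities is at most
\[
2\sum_{\tau\ne\emptyset}P(\tau)\,\cP^tL(\tau)=2\alpha P(\emptyset)\sum_{n\ge t}\cP^nL\big((1)\big)\le Ct^{-\kappa}\Lambda^t .
\]
The equality is the representation of the stationary state by excursions from $\emptyset$.

Each quantity is also at least $P(\emptyset;t)-P(\emptyset)$, which is the probability that only the lower copy is empty. It remains to bound this difference from below.

By monotonicity, $d_t=P(\emptyset;t-1)-P(\emptyset;t)\ge0$ for $t\ge1$. Put $S_0=1$ and $S_t=\alpha\,\Prob_{(1)}[T>t-1]$. Decomposing at the last visit to $\emptyset$ gives $\sum_{n\le t}P(\emptyset;n)S_{t-n}=1$. In terms of generating functions, this says $S(z)=1/(1-d(z))$. Hence $d_t\le S_t$ and $S'=S^2d'$.

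Mark multiplication by $\Lambda^{-t}$ with a tilde. Then
\[
t\tilde S_t=\sum_{n\le t}n\tilde d_n\,(\tilde S*\tilde S)_{t-n},\qquad \tilde S_t\asymp(\tilde S*\tilde S)_t\asymp(1+t)^{-\kappa},
\]
where we used $\kappa>1$. The terms with $n\le t/2$ contribute $o(t^{1-\kappa})$. Those with $t/2<n\le t-m$ contribute at most $Cm^{1-\kappa}t^{1-\kappa}$. For a large fixed $m$ and all large $t$, it follows that $\sum_{t-m<n\le t}\tilde d_n\ge ct^{-\kappa}$. Therefore
\[
P(\emptyset;t-m)-P(\emptyset)=\sum_{n>t-m}d_n\ge c\,t^{-\kappa}\Lambda^t .
\]
Small times are covered because the left side is nonincreasing in $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dfinite}]
\emph{Step 1: transcendence.} Let $\alpha$ and $p$ be rational. Then $b=\beta_d$ is algebraic, and so is
\[
n=2\cos\theta-1=\frac{p-b}{b(1-b)}.
\]
Suppose that $\theta/\pi$ is rational. Let $(b',n')$ be the image of $(b,n)$ under an automorphism of $\overline{\mathbb Q}$. All conjugates of $2\cos\theta$ lie in $[-2,2]$, so $n'$ is real and $n'\le1$. The equation $n'b'^2-(n'+1)b'+p=0$ has positive discriminant, so $b'$ is real.

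Since $\Gamma(b')=\hat\alpha>0$, either $0<b'<p$ or $b'>1$. If $b'>1$, then $n'\le1$ forces $b'\ge1+\sqrt{1-p}$. As $\Gamma$ increases on $(1,\infty)$, this gives $\Gamma(b')\ge(1+\sqrt{1-p})^2/p>1$, contradicting $\alpha<1/2$. Hence $0<b'<p$, and so $b'=b$.

Thus $b$ is rational, and $2\cos\theta$ is a rational algebraic integer in $(1,2)$. This is impossible, so $\theta/\pi$ is irrational. Since $(-1)^{\theta/\pi}=e^{i\theta}$ is algebraic, the Gelfond--Schneider theorem \cite{N} shows that $\theta/\pi$ is transcendental. Hence so is $\kappa$.

\emph{Step 2: at algebraic parameters in Theorem \ref{main}, D-finiteness forces $\kappa$ to be algebraic.} Suppose that one of the three series is D-finite. Subtract from its coefficients the stationary value, which is algebraic by \cite{AY}, and differentiate $m>\kappa$ times. The resulting series has algebraic coefficients, so it solves a linear differential equation over $\overline{\mathbb Q}[z]$. By Theorem \ref{main}, its value $F(x)$ at $z=\Lambda^{-1}-x$ satisfies $|F(x)|\asymp x^{\kappa-m-1}$ as $x\downarrow0$. Note that $\Lambda$ is algebraic.

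We use the Hukuhara--Turrittin theorem \cite[Sect.~19]{W}. It gives a basis of solutions of the form
\[
e^{q(x)}x^\lambda(\ln x)^l(1+o(1))\qquad(x\downarrow0)
\]
with distinct triples $(q,\lambda,l)$. Here $q$ is a polynomial without constant term in a negative rational power of $x$. Each $\lambda$ is algebraic, because the formal solutions can be computed over $\overline{\mathbb Q}$.

Expand $F$ in this basis and keep the terms of the largest order of magnitude. Their sum is the common modulus $e^{\mathrm{Re}\,q}x^{\mathrm{Re}\,\lambda}|\ln x|^l$ times a linear combination of distinct phase factors. This combination is bounded. It does not tend to zero, because distinct phase factors are orthogonal in the mean with respect to $dx/x$. Therefore the modulus equals $x^{\kappa-m-1}$, and $\kappa=\mathrm{Re}\,\lambda+m+1$ is algebraic. Together with Step 1, this proves (a).

\emph{Step 3: generic parameters.} Let $f$ be one of the three series. Its coefficients lie in $\mathbb Z[\alpha,\beta,p]$. It solves an equation of order and degree at most $n$ if and only if the series $z^if^{(l)}$ with $0\le i,l\le n$ are linearly dependent. This means that all maximal minors of their coefficient matrix vanish.

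For fixed $p$, it therefore suffices to find, for each $n$, one minor that is a nonzero polynomial in $(\alpha,\beta)$. If $p$ is transcendental, take a minor that is nonzero at a rational point covered by (a). If $p$ is algebraic, choose $\beta=p$ and the algebraic $\alpha<\alpha_c$ for which $\cos\theta=5/6$. Since $5/3$ is not an algebraic integer, $\kappa$ is transcendental as in Step 1. By Step 2, some minor is nonzero at this point. This proves (b).
\end{proof}

\section{Conclusion}\label{conc}

For $0<p<1$, $\alpha<\alpha_c$ and $\beta\ne\beta_d$, we determined the relaxation of the exclusive queueing process up to constant factors. With slow service, the power-law correction is that of a classical queue. With fast service, it is the exponent of a diffusion in a wedge, whose angle depends on the traffic load.

The transcendence of this exponent shows that the algebraic time-dependent solution for $p=1$ has no D-finite extension to $p<1$. It does not exclude other kinds of exact formulas, such as infinite determinants.

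We have not shown that the ratios in Theorem \ref{main} converge, and we have not determined the exponent on the curve $\beta=\beta_d$. On that curve, Lemma \ref{exact} gives $\Prob_\tau[T>t]\le C\Lambda^t$. Coupling with a faster server gives the lower bound $c\,t^{-1-\pi/\theta}\Lambda^t$.

\appendix

\section{Derivation of the local estimates}\label{appa}

This appendix proves Lemma \ref{local}.

\paragraph{Locality.}
For $k<i$, put $U_{ki}=x_k+G_{k+1}+\dots+G_i-x_i$. Let $U_i=\max_{k<i}U_{ki}$, with $U_1=-\infty$. Equations \eqref{H} and \eqref{Hi} give
\begin{equation}\label{ei}
H_i=W_ie_i,\qquad e_i=1-\E_s\min(1,w^{U_i}).
\end{equation}
Hence $0\le H_i\le W_i$. If particle $i$ is blocked, then $U_i\ge0$ and $H_i\equiv0$.

Let $e_{ki}$ be the value of $e_i$ after particles $1,\dots,k-1$ are deleted, so that $e_{1i}=e_i$ and $e_{ii}=1$. The integrand of $e_{ki}-e_{k+1,i}$ vanishes unless $U_{ki}$ is the largest of the $U_{li}$ with $k\le l<i$. For every integer $n$, the function $\min(1,w^n)$ and its first two $w$-derivatives are $O(w^{n/2})$. Each $s$-derivative of the law of $G_{k+1},\dots,G_i$ costs a factor $O(X)$, where $X=G_{k+1}+\dots+G_i$. Thus, for $|\gamma|\le2$,
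\[
|\partial_\xi^\gamma(e_{ki}-e_{k+1,i})|\le C\,\E_s[X^2w^{X/2}]\,w^{-(x_i-x_k)/2}.
\]
The Cauchy--Schwarz inequality $\E_sw^{G/2}<\sqrt v$ is strict. So there is $c_0>0$ such that
\begin{equation}\label{Eki}
W_i|\partial_\xi^\gamma(e_{ki}-e_{k+1,i})|\le CE_{ki},\qquad E_{ki}:=e^{-c_0(i-k)}\sqrt{W_kW_i}.
\end{equation}

The map $y=(n,x)\mapsto c_0|n|+|\xi\cdot y|/2$ is a norm. For small $\delta$ we therefore have
\begin{equation}\label{decay}
E_{ki}\le(W_k+W_i)\,e^{-10\delta|y_k-y_i|}.
\end{equation}
Put $\overline W_i=\sum_{k\le i}E_{ki}$. The first coordinates of the $y_i$ are distinct integers, so \eqref{decay} gives
\begin{equation}\label{sum}
\sum_i\overline W_if(y_i)\le C\|f\|\quad\text{whenever $\ln f$ is $2\delta$-Lipschitz.}
\end{equation}

Say that $a(\xi)$ \emph{has size $M$ at $y$} if $e^{\xi\cdot y}|\partial_\xi^\gamma(e^{-\xi\cdot y}a)|\le CM$ for $|\gamma|\le2$. This property is preserved by bounded shifts of $y$, and by multiplication by a fixed smooth function. For a polynomial $q$ of degree at most two,
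\begin{equation}\label{pair}
[a,q]=a\,q(y)+\sum_{1\le|\gamma|\le2}\frac{\partial^\gamma q(y)}{\gamma!}\,e^{\xi\cdot y}\partial_\xi^\gamma(e^{-\xi\cdot y}a).
\end{equation}
By \eqref{Eki}, $H_i$ has size $\overline W_i$ at $y_i$. Now \eqref{pair} and \eqref{sum} prove (b).

\paragraph{Proof of (a) and (d).}
Call particle $i$ \emph{$K$-dominant} if $W_k\le KW_ie^{3\delta|y_k-y_i|}$ for all $k$. Since $v=\E_sw^G$ and $1/v=\E_rw^{-G}$, Jensen's inequality gives $A_s<\ln v/\ln w<A_r$. For small $\delta$,
\[
m_-:=\frac{\ln v-3\delta}{\ln w+3\delta}>A_s>1,\qquad m_+:=\frac{\ln v+3\delta}{\ln w-3\delta}<A_r .
\]
A $K$-dominant particle satisfies
\begin{equation}\label{cone}
x_i-x_{i-n}\ge m_-n-C\ln K,\qquad x_{i+n}-x_i\le m_+n+C\ln K .
\end{equation}
In particular, a 1-dominant particle is unblocked.

If particle $i$ is unblocked, we also have $x_i-x_{i-n}\ge n+1$. Consider the event
\[
G_1+\dots+G_n<\max(n+1,\,m_-n-C\ln K)\quad\text{for all }n\ge1 .
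\]
It has positive probability under $\pi_s$. To see this, force many initial gaps to equal 1 and apply the law of large numbers to the rest. Hence every unblocked $K$-dominant particle satisfies $\Prob_s[U_i<0]\ge c_K$. By \eqref{ei}, this gives $H_i\ge c_KW_i$. For $i=N$ it also gives $\Bin\ge c_KW_N$, because $e(\tau)\ge\Prob_s[U_N<0]$.

Now suppose that $x_1=1$ and particle 1 is $K$-dominant. Restrict to steps without arrival, and change the measure from $\pi_s$ to $\pi_r$. This gives
\[
D\ge(1-\alpha)(1-1/w)\,W_1\,\Prob_r[1+G_2+\dots+G_k>x_k\ \text{for all }k\ge2].
\]
The last probability is at least $c_K$, by \eqref{cone}, the inequality $m_+<A_r$ and the unboundedness of $G_2$. So $\Bout\ge c_KW_1$ if $\beta>p(1-s)$.

Finally, let $i=N$, or let $i=1$ with $x_1=1$, so that $\chi(y_i)\ge e^{-\delta}$. If particle $i$ is not $K$-dominant, then some $k$ satisfies
\[
W_if(y_i)\le K^{-1}W_ke^{-3\delta|y_k-y_i|}f(y_i)\le CK^{-1}\|\chi f\|.
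\]
Taking $K$ large proves (d).

For (a), assign to each $k$ an index $i$ that maximizes $W_ie^{-3\delta|y_i-y_k|}$. By the triangle inequality, $i$ is 1-dominant. Hence
\[
W_kf(y_k)\le W_if(y_i)e^{-2\delta|y_i-y_k|}\le CH_if(y_i)e^{-2\delta|i-k|}.
\]
Summing over $k$ proves (a).

\paragraph{Proof of (c): the free step.}
Primes denote quantities after the step. Each $y_i$ moves by a bounded amount and stays in $Q$. A new particle lies within distance 1 of $y_N$, and we include its term in $H_N'$. By \eqref{pair} and \eqref{sum}, replacing the new Taylor polynomials by the old ones costs $O(\|f_3\|)$. So
\[
\cP_0\Phi\ph=\sum_{i\le N}[\E H_i',J_{y_i}\ph]+O(\|f_3\|).
\]

The first $n$ particles move autonomously. Equations \eqref{Hi}, \eqref{noarr} and \eqref{eigen} therefore give
\[
\E H_i'=\Psi H_i-R_i+R_{i-1}.
\]
Here $R_0=0$ and $R_N=\Bin$, while $R_n=(1-\alpha+\alpha v)v^{N-n}R(x_1,\dots,x_n)$ for $0<n<N$. Up to a fixed smooth factor, $R_n$ is zero or the mean difference of the values of $H_n$ without and with a hop of particle $n$. So it has size $\overline W_n$ at $y_n$.

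Summation by parts gives
\[
\sum_i[\E H_i',J_{y_i}\ph]=\sum_i[\Psi H_i,J_{y_i}\ph]-[\Bin,J_{y_N}\ph]-\sum_{i<N}[R_i,J_{y_i}\ph-J_{y_{i+1}}\ph].
\]
Let $g=x_{i+1}-x_i$. By Taylor's formula, the $i$th term of the last sum is $O(\overline W_i\,g^3e^{\delta g}f_3(y_{i+1}))$. The definition of $E_{ki}$ gives $\overline W_i\le Cw^{-g/2}\overline W_{i+1}$. By \eqref{sum}, the last sum is therefore $O(\|f_3\|)$. Since $\chi(y_N)\ge1$, we also have
\[
[\Bin,J_{y_N}\ph]=\Bin\ph(y_N)+O(\|\chi f_1\|).
\]

\paragraph{Proof of (c): the server.}
Let $x_1=1$, and condition on the new positions $x'$ of the other particles. The two steps differ only in the probabilities of the three outcomes $(1,x')$, $(0,x')$ and $x'$. The other particles have the same points $y_i'$ in all three. By \eqref{Eki}, deleting the first particle changes the term of particle $i$ by a function of size $E_{1i}$ at $y_i$. So for $l=0,1$, formula \eqref{pair} gives
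\begin{multline*}
\Phi\ph(l,x')-\Phi\ph(x')=[H(l,x')-H(x')]\,\ph(y_1)\\
+O\Big(\sum_iE_{1i}(1+|y_i-y_1|)\,e^{\delta|y_i-y_1|}f_1(y_1)\Big).
\end{multline*}
By \eqref{decay} and $\chi(y_1)\ge e^{-\delta}$, the error is $O(\|\chi f_1\|)$. Since $\cP H-\cP_0H=-\Bout$, we obtain
\[
\cP\Phi\ph-\cP_0\Phi\ph=-\Bout\ph(y_1)+O(\|\chi f_1\|).
\]
This completes the proof of (c).

\section{Construction of the barriers}\label{appb}

This appendix proves Lemma \ref{barrier}. The map $\Sigma^{-1/2}$ turns $\cL$ into $\frac12\Delta$, and $Q$ into a half-line or a wedge of angle $\theta$. It changes distances only by constant factors, so we may work in the new coordinates.

Let $\rho=|y|$. For $d=1$, put $q_0=y$ and $q_1=y^{1/2}$. For $d=2$, with polar angle $\vartheta\in[0,\theta]$ and $\nu=\pi/\theta$, put
\[
q_0=\rho^\nu\sin\nu\vartheta,\qquad q_1=\rho^{\nu-1/2}\cos\big((\nu-\tfrac14)(\vartheta-\tfrac\theta2)\big).
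\]
In both cases $\Delta q_0=0$, $q_1\asymp\rho^{\nu-1/2}$ and $\Delta q_1\le-c\rho^{-2}q_1$.

\paragraph{A self-similar supersolution.}
Let $a=(\nu+d)/2$ and
\[
\cA=-\tfrac12\Delta-\tfrac12y\cdot\nabla-(a+\tfrac14).
\]
The function $g_0=q_0e^{-\rho^2/2}$ satisfies
\[
\cA g_0=-\tfrac14g_0,\qquad \cA(g_0^2)=-|\nabla g_0|^2+(a-\tfrac14)g_0^2 .
\]
It is bounded, and its gradient does not vanish on the boundary rays. So for large $C$, the function $g_2=g_0^2+Cg_0$ satisfies $\cA g_2<0$ on $Q\setminus\{0\}$.

Let $g_1$ be smooth and positive on $Q\setminus\{0\}$, equal to $q_1$ for $\rho\le1$ and to $\rho^{-2a-1}$ for $\rho\ge2$. Then $\cA g_1\ge cg_1/\min(\rho,1)^2$ for small $\rho$ and for large $\rho$. The remaining region is compact. Hence, for large $C'$, the function $g=g_1-C'g_2$ satisfies
\[
\cA g\ge cg_1/\min(\rho,1)^2\quad\text{on }Q\setminus\{0\}.
\]

Define $\ell=\min(\rho,\sqrt t)$ and
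\[
\psi^{0}=t^{-a}g_0(y/\sqrt t),\quad \psi^{1}=t^{-a-1/4}g_1(y/\sqrt t),\quad \psi^{2}=t^{-a-1/4}g(y/\sqrt t),
\]
where the superscripts are labels. Then $\psi^0=t^{-\kappa}q_0e^{-\rho^2/2t}$ solves the heat equation. Also $\psi^1\le Ct^{-\kappa}q_1$, and $\psi^1=t^{-\kappa}q_1$ for $\rho\le\sqrt t$. By scaling, for $2m+n\le4$,
\begin{gather*}
(\partial_t-\tfrac12\Delta)\psi^2\ge c_2\psi^1\ell^{-2},\\
|\partial_t^m\nabla^n\psi^1|+|\partial_t^m\nabla^n\psi^2|\le C\psi^1\ell^{-2m-n},\qquad
|\partial_t^m\nabla^n\psi^0|\le C\psi^1\ell^{1/2-2m-n},\\
0\le\psi^1-\psi^2\le C_2t^{-1/4}\psi^0,\qquad
0\le\psi^0\le C\psi^1\ell^{-1/2}\,\mathrm{dist}(y,\partial Q).
\end{gather*}

\paragraph{Choice of constants.}
For $K\ge1$, set
\[
\ph^\pm=K\psi^2\pm\psi^0,\qquad \psi=K\psi^1,\qquad \zeta=c_2\psi\ell^{-2},
\]
all evaluated at $(t+t_0,y+y_0)$. Here $y_0$ is an interior point of $Q$ with $|y_0|=\ell_0$, and $t_0\ge\ell_0^2$. Since $\theta<\pi/2$, we have $\ell\ge\ell_0$ after the shift. We choose the constants in three steps.

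\begin{enumerate}
\item Take $\ell_0$ large in terms of $\eps$. The derivative bounds gain a factor $\ell_0^{-1/2}$, which gives (i) and (ii) for all $K$ and $t_0$.
\item Take $K$ so large that $2\psi^0\le\psi/2$ whenever $\mathrm{dist}(y,\partial Q)\le\ell_0$.
\item Take $t_0$ so large that $C_2Kt_0^{-1/4}\le1$. Then $\ph^+\ge\psi$ and $\ph^-\ge\psi-2\psi^0$.
\end{enumerate}

At $t=0$, the function $\psi^0$ has Gaussian decay and $\psi$ has polynomial decay. Together with steps 2 and 3, this gives (iii).

The bound in (iv) follows from the formulas for $\psi^0$ and $\psi^1$. The limit in (iv) equals $Kq_1(y+y_0)-q_0(y+y_0)$, which has the required form.

Finally, let $d=1$. For $y\le\ell_0$ we have $\psi/2-\ph^-\le0$. For $y>\ell_0$ we have $\psi/2-\ph^-\le2\psi^0\le4(1+t)^{-3/2}y$. This proves (v).

\begin{thebibliography}{99}
\bibitem{A} C. Arita: Queueing process with excluded-volume effect. Phys. Rev. E \textbf{80}, 051119 (2009)
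\bibitem{YTJN} D. Yanagisawa, A. Tomoeda, R. Jiang, K. Nishinari: Excluded volume effect in queueing theory. JSIAM Lett. \textbf{2}, 61 (2010)
\bibitem{AY} C. Arita, D. Yanagisawa: Exclusive queueing process with discrete time. J. Stat. Phys. \textbf{141}, 829 (2010)
\bibitem{AS1} C. Arita, A. Schadschneider: Dynamical analysis of the exclusive queueing process. Phys. Rev. E \textbf{83}, 051128 (2011)
\bibitem{AS2} C. Arita, A. Schadschneider: Exact dynamical state of the exclusive queueing process with deterministic hopping. Phys. Rev. E \textbf{84}, 051127 (2011)
\bibitem{AS3} C. Arita, A. Schadschneider: Critical behavior of the exclusive queueing process. EPL \textbf{104}, 30004 (2013)
\bibitem{BD} T. Bodineau, B. Derrida: Current large deviations for asymmetric exclusion processes with open boundaries. J. Stat. Phys. \textbf{123}, 277 (2006)
\bibitem{BCT} J. Baik, D. Cordaro, T. Tripathi: Conditional exponential directed last passage percolation under a one-point upper large deviation event. arXiv:2508.04954
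\bibitem{dGE} J. de Gier, F. H. L. Essler: Bethe ansatz solution of the asymmetric exclusion process with open boundaries. Phys. Rev. Lett. \textbf{95}, 240601 (2005)
\bibitem{DW} D. Denisov, V. Wachtel: Random walks in cones. Ann. Probab. \textbf{43}, 992 (2015)
\bibitem{BRS} A. Bostan, K. Raschel, B. Salvy: Non-D-finite excursions in the quarter plane. J. Combin. Theory Ser. A \textbf{121}, 45 (2014)
\bibitem{R} E. M. Rains: A mean identity for longest increasing subsequence problems. arXiv:math/0004082
\bibitem{EJS} E. Emrah, C. Janjigian, T. Sepp\"al\"ainen: Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285
\bibitem{V} N. Th. Varopoulos: Potential theory in conical domains. Math. Proc. Cambridge Philos. Soc. \textbf{125}, 335 (1999)
\bibitem{Ev} M. R. Evans: Exact steady states of disordered hopping particle models with parallel and ordered sequential dynamics. J. Phys. A \textbf{30}, 5669 (1997)
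\bibitem{S} D. Siegmund: The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. Ann. Probab. \textbf{4}, 914 (1976)
\bibitem{LT} R. B. Lund, R. L. Tweedie: Geometric convergence rates for stochastically ordered Markov chains. Math. Oper. Res. \textbf{21}, 182 (1996)
\bibitem{N} I. Niven: \emph{Irrational Numbers}, Chap.~10. Mathematical Association of America (1956)
\bibitem{W} W. Wasow: \emph{Asymptotic Expansions for Ordinary Differential Equations}. Interscience (1965)
\end{thebibliography}

\end{document}
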